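# Improving a Random Graph Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `Improve` algorithm of Andersen and Lang turns a proposed set of vertices into a cut, with a guarantee that depends on how much better than random the proposal is. We determine what happens when the proposal is random. Consider a connected graph with $n$ vertices of unit weight, and let $h$ be the smallest ratio of the weight of a cut to the square root of the size of its smaller side. We prove that the relative quotient score reached from a uniformly random proposal is $\Omega(h/\log n)$ with high probability and $O(h)$ with constant probability. It follows that one random proposal matches, within a factor $1+o(1)$ and with probability $1-o(1)$, the quotient score of any cut with two large sides whose own ratio is $o(1/\log n)$ times the value of $h$ inside each side. The factor $\log n$ is optimal in both statements, even for planar graphs; tree decompositions give only $\log^{3/2} n$. The proof rests on a max-flow min-cut theorem for demands with values in Euclidean space. We show that its gap is at most $\sqrt{2\ln n}$, which is optimal up to a constant.

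## 1 Introduction

The quotient score of a cut is its weight divided by the weight of its smaller side. A standard way to find cuts of small score is to obtain a proposal from a heuristic and refine it with network flows. The `Improve` algorithm of Andersen and Lang [3] does this by minimizing a quotient score *relative* to the proposal $A$. If $A$ contains a fraction of a set $C$ that exceeds the chance level by $\epsilon$, then the output has quotient score at most $1/\epsilon$ times that of $C$.

We consider the chance level itself. What does `Improve` do when the proposal is chosen by tossing coins? One part of this question is how small a relative score can be reached by luck, since this is the baseline against which a real proposal should be judged. The other part is when a real proposal is needed at all. The existing guarantee says little about either. A random set has an advantage of order $|C|^{-1/2}$ on $C$, so the guarantee loses a factor of order $\sqrt{|C|}$. Moreover, the algorithm searches exponentially many sets, and some of them will fit the coins much better than $C$ does.

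In this paper we answer both parts, up to constant factors in the worst case. We describe the answers here for connected graphs with unit vertex weights. Write $\partial(X)$ for the weight of the edges leaving $X$, and let

$$\sigma(X)=\sqrt{|X|\,|\bar X|/n},\qquad h(G)=\min_X \frac{\partial(X)}{\sigma(X)}.$$

A single fixed cut already gives a relative score of $O(h(G))$ with constant probability. We show that searching all cuts gains at most a further factor of $O(\log n)$.

Now suppose both sides of a cut $C$ induce graphs with $h\ge h_C$, and that

$$\frac{\partial(C)}{\sigma(C)}=o\!\left(\frac{h_C}{\log n}\right).$$

If both sides grow with $n$, then with probability $1-o(1)$ a random proposal loses only a factor $1+o(1)$ against $C$. For example, this applies to two square meshes of equal size joined in any way by $o(\sqrt n/\log n)$ edges. If $|C|\ge\ln n$ and we make $R$ independent tries, where $R$ lies between a large constant and $n$, the threshold rises to order $h_C\sqrt{\log R}/\log n$. We construct planar graphs showing that none of these bounds can be improved by more than a constant factor.

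The main step is to route all outcomes of the coins at once. We give every vertex a demand in $\mathbb R^n$, with one coordinate per coin, and measure the load on an edge by the Euclidean length of the vector it carries. We prove that such demands, if they satisfy the cut condition, can be routed with congestion $\sqrt{2\ln n}$. A union bound over the edges then takes the place of a union bound over the cuts.

### 1.1 Related Work

Here we review earlier work on cut improvement, on random discrepancy, and on the tools we use.

`Improve` strengthens the one-sided method studied by Lang and Rao [15], and later developments are surveyed by Fountoulakis et al. [10]. Orecchia and Zhu [18] gave a local version and applied it to clusters that are well connected inside. Arora, Ge and Sinop [4] use `Improve` as the last step of a $(1+\epsilon)$-approximation for graphs whose small sets expand. The cut-matching game [13] also applies flows to random bisections, but it chooses them adaptively over many rounds. Other algorithms that use noisy labels have been analyzed for random graphs [5] and for clusterable graphs [9]. We analyze `Improve` itself, unchanged.

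The relative score of a random proposal is a ratio of perimeter to discrepancy, and such ratios are classical in the plane. Leighton and Shor [16] showed that the largest ratio of discrepancy to perimeter for random points in a square has order $\log^{3/4}n$. Ding and Wirth [8] obtained the same order for Gaussian weights on the grid. Section 3.1 shows that this exponent does not follow from the isoperimetric inequality of the grid.

For general graphs, the best bounds we know of come from Räcke's tree decompositions [19]. They route demands in any norm within a factor $O(\log n)$ of the cut condition, and with a union bound this gives $O(\log^{3/2}n)$ for random demands. We improve the two bounds to $O(\sqrt{\log n})$, for the Euclidean norm, and $O(\log n)$. A lower bound of order $\sqrt{\log n}$ for the first is implicit in work on the planar grid [1, 17].

Our proof uses three known ideas. Reweighting electrical flows to control congestion appears in [7, 11]. Heat kernel smoothing was applied to random matching by Ambrosio, Stra and Trevisan [2]. The entropy estimate in Lemma 2.2 is, to our knowledge, the step by which Gurel-Gurevich, Nachmias and Sachdeva [12] sharpened the localization bound for electrical flows of Schild, Rao and Srivastava [20]. We claim no novelty for that lemma, and include its short proof. What we add is that, combined with the cut condition, it bounds the energy of an arbitrary vector demand. The recursion in Section 3 is modeled on Laakso's construction [14].

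### 1.2 Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ vertices, positive edge weights $w_e$, and positive vertex weights $\pi(v)$. We write $\bar X=V\setminus X$, and $\partial_U(X)$ for the weight of the edges of the induced graph $G[U]$ that leave $X$. The quotient score is

$$Q(X)=\frac{\partial(X)}{\min(\pi(X),\pi(\bar X))}.$$

For a set $A$ with $\pi(A)\le\pi(\bar A)$, Andersen and Lang define

$$D_A(X)=\pi(X\cap A)-\pi(X\cap\bar A)\,\frac{\pi(A)}{\pi(\bar A)}.$$

The relative quotient score $\tilde Q_A(X)$ equals $\partial(X)/D_A(X)$ if $D_A(X)>0$, and $+\infty$ otherwise. Let $\alpha(A)=\min_X\tilde Q_A(X)$. We use two facts from Lemmas 2.1 and 2.2 of [3] and their proofs. First, `Improve`$(A)$ returns a set attaining $\alpha(A)$; it will not matter which. Second,

$$D_A(\bar X)=-D_A(X),\qquad |D_A(X)|\le\min(\pi(X),\pi(\bar X)).\tag{1}$$

A random proposal is generated from independent signs $\xi_v\in\{-1,1\}$. The signs split $V$ into two classes, and $A$ is the lighter class, with ties broken arbitrarily. The proposal is *uniform* if all signs are unbiased. It is a *$(p,q)$-proposal for $C$* if $\Pr[\xi_v=1]$ equals $p$ on $C$ and $q$ on $\bar C$. A uniform proposal is thus a $(\frac12,\frac12)$-proposal for every set. If $A$ is empty, then $\alpha(A)=\infty$ and we regard the run as a failure.

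For general vertex weights we define

$$\sigma(X)^2=\sum_{v\in V}\pi(v)^2\left(1_X(v)-\frac{\pi(X)}{\pi(V)}\right)^2,\qquad h(G)=\min_{\emptyset\ne X\ne V}\frac{\partial(X)}{\sigma(X)}.$$

For unit weights this agrees with the introduction. A graph with one vertex has $h=\infty$.

We need three standard inequalities (see [6] for the first two).

* If the $\xi_v$ are independent signs, then $\Pr[\,|a\cdot(\xi-\mathbb E\xi)|\ge t\,]\le2e^{-t^2/2\|a\|^2}$ (Hoeffding).
* If $Z$ is a function of $N$ independent signs and changes by at most $2$ when one sign changes, then $\Pr[Z\le\mathbb EZ-t]\le e^{-t^2/2N}$ (McDiarmid).
* For unbiased signs, $\mathbb E(a\cdot\xi)^4\le3\|a\|^4$. The Paley–Zygmund and Hölder inequalities then give

$$\Pr\big[\,|a\cdot\xi|\ge\|a\|/2\,\big]\ge\tfrac3{16},\qquad \mathbb E|a\cdot\xi|\ge\|a\|/\sqrt3.\tag{2}$$

## 2 Improving a random proposal

In this section we prove our main theorem. Its first part locates the relative score of a uniform proposal within a logarithmic factor. Its second part bounds the true quotient score of the output.

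**Theorem 2.1.** *Let $G$ be a connected weighted graph with $n$ vertices.*

1. *If $A$ is a uniform proposal, then with probability at least $1-n^{-4}$,*
$$\alpha(A)\ge\frac{h(G)}{5\ln n},$$
*and with probability at least $3/16$ we have $\alpha(A)\le4h(G)$.*

2. *Let $C$ be a nonempty set with $\pi(C)\le\pi(\bar C)$ such that $G[C]$ and $G[\bar C]$ are connected, and let $h_C=\min(h(G[C]),h(G[\bar C]))$. Let $A$ be a $(p,q)$-proposal for $C$, for any $p$ and $q$. With probability at least $1-n^{-4}$, either $D_A(C)=0$ or the set $S=$ `Improve`$(A)$ satisfies*
$$\frac{Q(C)}{Q(S)}\ \ge\ 1-\frac{5\ln n}{h_C}\cdot\frac{\partial(C)}{|D_A(C)|}.$$

The hypothesis of Andersen and Lang's guarantee amounts to $D_A(C)\ge\epsilon\pi(C)$. For these random proposals, part 2 replaces their factor $1/\epsilon$ by $1/(1-\gamma)$ as soon as $Q(C)/\epsilon\le\gamma h_C/(5\ln n)$. The next corollary treats proposals that carry no information about $C$.

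**Corollary 2.1.** *Suppose the vertex weights are $1$, let $C$ be as in part 2, and set*

$$\beta(C)=\frac{\partial(C)}{\sigma(C)}\cdot\frac{\ln n}{h_C}.$$

*Let $0<\gamma<1$. Let $P$ be the probability that `Improve`, given a uniform proposal, returns a set $S$ with $Q(S)\le Q(C)/(1-\gamma)$.*

1. *We have $P\ge1-15\beta(C)/\gamma-|C|^{-1/2}-n^{-4}$.*
2. *If $\beta(C)\le\gamma\sqrt r/40$ for an integer $1\le r\le\min(|C|,\ln n)$, then $P\ge11^{-r}/4$.*

Under the second condition, the best of $4\cdot11^r$ independent runs succeeds with probability at least $1-1/e$. Section 3 shows that the theorem and the corollary are tight.

### 2.1 Overview of the proof of the main theorem

We first state the definitions and bounds that we need, and then derive the theorem and its corollary. The denominator $D_A$ is not linear in the signs, but it is a multiple of a function that is.

**Definition 2.1.** *For a nonempty set $U\subseteq V$, let $\bar\xi_U=\sum_{v\in U}\pi(v)\xi_v/\pi(U)$. The discrepancy of $X$ within $U$ is*

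$$b_U(X)=\sum_{v\in X\cap U}\pi(v)(\xi_v-\bar\xi_U).$$

*We write $b$ for $b_V$.*

If $A$ is the positive class, then $\xi_v-\bar\xi_V$ equals $2\pi(\bar A)/\pi(V)$ on $A$ and $-2\pi(A)/\pi(V)$ on $\bar A$. If $A$ is the negative class, both values are negated. Hence

$$D_A=\pm\lambda b,\qquad \lambda=\frac{\pi(V)}{2\pi(\bar A)}\in[\tfrac12,1].\tag{3}$$

Since $b(\bar X)=-b(X)$, the output of `Improve` maximizes $|b(X)|/\partial(X)$, and $1/\alpha(A)$ is $\lambda$ times this maximum. Collecting the coefficient of each sign gives

$$b(X)=\sum_{v\in V}\pi(v)\left(1_X(v)-\frac{\pi(X)}{\pi(V)}\right)\xi_v,\tag{4}$$

so $\sigma(X)$ is the standard deviation of $b(X)$ under a uniform proposal.

To bound all discrepancies together we use flows of vectors. Fix an orientation of the edges.

**Definition 2.2.** *A vector demand is a map $B:V\to\mathbb R^k$ with $\sum_vB(v)=0$. We write $B(X)=\sum_{v\in X}B(v)$. A map $F:E\to\mathbb R^k$ routes $B$ if, at each vertex $v$, the sum of $F$ over outgoing edges minus its sum over incoming edges equals $B(v)$. The congestion of $F$ is $\max_e\|F_e\|/w_e$, in the Euclidean norm.*

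A flow of congestion $1$ can exist only if $\|B(X)\|\le\partial(X)$ for all $X$. The following approximate converse holds in every dimension $k$. It is proved in Section 2.2.

**Theorem 2.2.** *Let $B$ be a vector demand on a connected weighted graph with $n$ vertices. If $\|B(X)\|\le\partial(X)$ for every $X\subseteq V$, then $B$ can be routed with congestion at most $\sqrt{2\ln n}$.*

We will deduce the next lemma from it, also in Section 2.2.

**Lemma 2.1.** *Suppose $G[U]$ is connected and has $m_U$ edges, and that the signs on $U$ are independent with a common mean. With probability at least $1-2m_Un^{-6}$, every set $X$ satisfies*

$$|b_U(X)|\le\frac{5\ln n}{h(G[U])}\,\partial_U(X).$$

*Proof of Theorem 2.1.* Note that $2|E|\le n^2$. Lemma 2.1 with $U=V$, together with (3), gives the lower bound in part 1. For the upper bound, fix a set $X$ attaining $h(G)$. By (2), (3) and (4), with probability at least $3/16$ we have $|D_A(X)|\ge\sigma(X)/4$. Then $X$ or $\bar X$ has relative score at most $4h(G)$.

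For part 2, observe that

$$\bar\xi_C-\bar\xi_V=\frac{b(C)}{\pi(C)},\qquad \bar\xi_{\bar C}-\bar\xi_V=-\frac{b(C)}{\pi(\bar C)}.$$

Therefore every set $X$ satisfies

$$b(X)=b_C(X)+b_{\bar C}(X)+\frac{b(C)}{\pi(C)}\,D_C(X).$$

With probability at least $1-n^{-4}$, the conclusion of Lemma 2.1 holds for both $U=C$ and $U=\bar C$. Assume this, and assume $D_A(C)\ne0$. The output $S$ maximizes $|b(X)|/\partial(X)$, and $\partial_C(S)+\partial_{\bar C}(S)\le\partial(S)$. Applying (1) to $D_C$, we obtain

$$\frac{|b(C)|}{\partial(C)}\le\frac{|b(S)|}{\partial(S)}\le\frac{5\ln n}{h_C}+\frac{|b(C)|}{\pi(C)\,Q(S)}.$$

Multiply by $\partial(C)/|b(C)|$ and use $|b(C)|\ge|D_A(C)|$. ∎

*Proof of Corollary 2.1.* Let $\eta=10\beta(C)/\gamma$. By part 2 of the theorem and (3), outside an event of probability $n^{-4}$, the run succeeds whenever $b(C)\neq0$ and $|b(C)|\ge\eta\sigma(C)$. With $\theta=|C|/n\le1/2$, we have

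$$b(C)=(1-\theta)\,\xi(C)-\theta\,\xi(\bar C),\qquad\sigma(C)^2=(1-\theta)|C|,$$

where $\xi(X)=\sum_{v\in X}\xi_v$.

For the first claim, condition on $\xi(\bar C)$. The event $|b(C)|\le\eta\sigma(C)$ confines $\xi(C)$ to an interval of length at most $2\eta\sqrt{2|C|}$. The possible values of $\xi(C)$ are spaced $2$ apart, and each has probability at most $|C|^{-1/2}$. The event therefore has probability at most $\sqrt2\,\eta+|C|^{-1/2}$.

For the second claim, split $C$ into $r$ groups of size at least $|C|/2r$. By (2) and symmetry, each group has sum at least $\frac12\sqrt{|C|/2r}$ with probability at least $3/32>1/11$. So with probability at least $11^{-r}/2$, this happens in every group and also $\xi(\bar C)\le0$. In that case

$$b(C)\ge(1-\theta)\sqrt{r|C|/8}\ge\sigma(C)\sqrt r/4\ge\eta\sigma(C).$$

Finally, $n^{-4}\le e^{-4r}\le11^{-r}/4$. ∎

### 2.2 Routing vector demands

In this section we prove Theorem 2.2 and Lemma 2.1. We show that for each probability distribution on the edges, some electrical flow has small mean squared congestion. Convexity then yields one flow that is good on every edge.

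Let $\mu$ be a probability distribution on $E$ with all $\mu_e>0$. Define conductances and a probability distribution on $V$ by

$$c_e=\frac{w_e^2}{\mu_e},\qquad\nu(v)=\frac12\sum_{e\ni v}\mu_e.$$

Let $(\Delta g)(u)=\sum_{v:\,uv\in E}c_{uv}(g(u)-g(v))$. Choose functions $\varphi_1,\dots,\varphi_n$, orthonormal in $L^2(\nu)$, with

$$(\Delta\varphi_i)(v)=\lambda_i\,\nu(v)\varphi_i(v).$$

Because $G$ is connected, we may take $\varphi_1=1$ and $\lambda_1=0$, and then $\lambda_i>0$ for $i\ge2$. The heat kernel is

$$\rho_{z,t}(v)=\sum_{i=1}^ne^{-\lambda_it}\varphi_i(z)\varphi_i(v).$$

It is the density, with respect to $\nu$, of the position at time $t$ of the random walk that starts at $z$ and jumps from $u$ to $v$ at rate $c_{uv}/\nu(u)$. In particular it is positive for $t>0$, it satisfies $\sum_v\nu(v)\rho_{z,t}(v)=1$, and $\rho_{z,0}=1_{\{z\}}/\nu(z)$.

For a function $g$ on $V$, write $\mathrm{TV}(g)=\sum_{uv\in E}w_{uv}|g(u)-g(v)|$. The following is the entropy estimate discussed in Section 1.1.

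**Lemma 2.2.** *For every vertex $z$,*

$$\int_0^\infty\mathrm{TV}(\rho_{z,t})^2\,dt\le\ln\frac1{\nu(z)}.$$

*Proof.* Write $\rho=\rho_{z,t}$ and $H(t)=\sum_v\nu(v)\rho(v)\ln\rho(v)$. This function is continuous and nonnegative on $[0,\infty)$, and $H(0)=\ln(1/\nu(z))$. Since $\nu(v)\frac{d}{dt}\rho(v)=-(\Delta\rho)(v)$, for $t>0$ we have

$$\begin{aligned}-H'(t)&=\sum_{uv\in E}c_{uv}(\rho(u)-\rho(v))(\ln\rho(u)-\ln\rho(v))\\&\ge\sum_{uv\in E}\frac{w_{uv}^2\,(\rho(u)-\rho(v))^2}{\mu_{uv}\,(\rho(u)+\rho(v))/2}.\end{aligned}$$

The inequality holds because the logarithmic mean is at most the arithmetic mean. The denominators in the last sum add up to $\sum_v\nu(v)\rho(v)=1$. By Cauchy–Schwarz, the sum is therefore at least $\mathrm{TV}(\rho)^2$. Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 2.2.* For a function $g$ on $V$, let $\langle B,g\rangle=\sum_vg(v)B(v)\in\mathbb R^k$. If $g\ge0$, the cut condition gives

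$$\|\langle B,g\rangle\|=\left\|\int_0^\infty B(\{g>x\})\,dx\right\|\le\int_0^\infty\partial(\{g>x\})\,dx=\mathrm{TV}(g).\tag{5}$$

Fix $\mu$ as above, and let $B_i=\langle B,\varphi_i\rangle$. Then $B_1=0$ and $B(v)=\nu(v)\sum_i\varphi_i(v)B_i$. The potential

$$\Phi(v)=\sum_{i\ge2}\frac{\varphi_i(v)}{\lambda_i}\,B_i$$

satisfies $\Delta\Phi=B$. Hence the flow $F_{uv}=c_{uv}(\Phi(u)-\Phi(v))$, for an edge oriented from $u$ to $v$, routes $B$. Its mean squared congestion is

$$\sum_e\mu_e\frac{\|F_e\|^2}{w_e^2}=\sum_e\frac{\|F_e\|^2}{c_e}=\sum_v\Phi(v)\cdot B(v)=\sum_{i\ge2}\frac{\|B_i\|^2}{\lambda_i}.$$

By orthonormality of the $\varphi_i$,

$$\sum_z\nu(z)\,\|\langle B,\rho_{z,t}\rangle\|^2=\sum_{i\ge2}e^{-2\lambda_it}\|B_i\|^2.$$

Integrate this identity over $t$, and apply (5) and Lemma 2.2. The result is

$$\begin{aligned}\sum_e\mu_e\frac{\|F_e\|^2}{w_e^2}&=2\sum_z\nu(z)\int_0^\infty\|\langle B,\rho_{z,t}\rangle\|^2\,dt\\&\le2\sum_z\nu(z)\ln\frac1{\nu(z)}\ \le\ 2\ln n.\end{aligned}\tag{6}$$

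It remains to remove the dependence of $F$ on $\mu$. Let $\mathcal K$ be the set of $y\in\mathbb R^E$ for which some flow $F$ routing $B$ has $\|F_e\|^2/w_e^2\le y_e$ on every edge. This set is nonempty and convex. It is closed, because a bound on $y$ bounds $F$.

Suppose the vector with all entries $2\ln n$ is not in $\mathcal K$. Then a linear functional separates it strictly from $\mathcal K$. Since $\mathcal K$ is closed under increasing coordinates, we may take the functional to be a probability distribution $\mu'$. Thus for some $\delta>0$,

$$\mu'\cdot y\ge2\ln n+\delta\qquad\text{for all }y\in\mathcal K.$$

Set $\mu_e=(1-\tau)\mu'_e+\tau/|E|$ for a small $\tau>0$. The vectors in $\mathcal K$ are nonnegative, so $\mu\cdot y\ge(1-\tau)(2\ln n+\delta)>2\ln n$ throughout $\mathcal K$. This contradicts (6). ∎

*Proof of Lemma 2.1.* If $|U|=1$, then $b_U=0$. Otherwise let $h=h(G[U])$. Define a vector demand on $G[U]$, with values in $\mathbb R^U$, by

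$$B(v)=\pi(v)\Big(\mathbf e_v-\sum_{u\in U}\frac{\pi(u)}{\pi(U)}\,\mathbf e_u\Big),$$

where the $\mathbf e_u$ are the standard basis vectors. For $X\subseteq U$, the norm $\|B(X)\|$ is exactly $\sigma(X)$ computed in $G[U]$. So $hB$ satisfies the cut condition. By Theorem 2.2, some flow $F$ in $G[U]$ routes $B$ with

$$\|F_e\|\le w_e\sqrt{2\ln n}\,/h.$$

Let $\xi$ denote the vector of signs on $U$. Each $B(v)$ is orthogonal to the constant vectors, and the signs have a common mean. Hence $b_U(X)=B(X\cap U)\cdot(\xi-\mathbb E\xi)$, and the ordinary flow $f_e=F_e\cdot(\xi-\mathbb E\xi)$ routes $b_U$. By Hoeffding's inequality,

$$\Pr\left[\,|f_e|\ge\frac{5\ln n}{h}\,w_e\right]\le2e^{-25(\ln n)/4}\le2n^{-6}.$$

Take a union bound over the $m_U$ edges. The lemma follows, because $b_U(X)$ is the net flow out of $X\cap U$. ∎

We remark that the same argument applies to a centered Gaussian demand with any covariance. If the demand of every set $X$ has standard deviation at most $\partial(X)$, then with probability at least $1-n^{-4}$ it can be routed with congestion $5\ln n$.

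## 3 Examples

We now show that the logarithms in Section 2 are necessary. We use two families of planar graphs with unit vertex weights. The first shows that the bound on the relative score is tight. The second shows that the condition for finding a good cut is tight. Below, $c>0$ denotes an absolute constant.

### 3.1 Grids with slits

The graph $\Gamma_L$ is a spanning subgraph of the $s\times s$ grid, where $s=3^L$, and has unit edge weights. It contains every horizontal edge. Number the columns and rows from $0$ to $s-1$, and write the number of a column in base three as $x=\sum_ix_i3^i$.

* If no digit of $x$ equals $1$, column $x$ has no vertical edges.
* Otherwise let $i$ be the highest position with $x_i=1$. Column $x$ is divided into consecutive vertical paths of $3^{i+1}$ vertices each.

Equivalently, $\Gamma_0$ is a single vertex, and $\Gamma_{j+1}$ has a complete grid as its middle third and a stack of three copies of $\Gamma_j$ on each side. No edge joins two copies in a stack. We call the $3^{L-1}$ columns in the middle third of $\Gamma_L$ *full*.

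**Theorem 3.1.** *For $L\ge1$ we have $h(\Gamma_L)\ge1/3$. With probability $1-O(e^{-cL^2})$, a uniform proposal on $\Gamma_L$ has $\alpha(A)\le16/L$.*

Since $n=9^L$, the factor $\ln n$ in part 1 of Theorem 2.1 is optimal up to a constant. So is the factor $\sqrt{\ln n}$ in Theorem 2.2. Indeed, with a bound $\kappa$ in its place, the proof of Lemma 2.1 would give $\alpha(A)=\Omega\big(h/(\kappa\sqrt{\log n})\big)$ with high probability.

The first of our two lemmas says that the slits preserve the isoperimetric inequality of the grid.

**Lemma 3.1.** *If a set $Y$ of vertices of $\Gamma_L$ avoids some full column, then $|Y|\le9\,\partial(Y)^2$.*

*Proof.* We may assume that $Y$ is nonempty, so that $k=\partial(Y)\ge1$. We may also assume $k<3^{L-1}$, since otherwise $9k^2\ge s^2$. Every row meeting $Y$ contains a cut edge, so $Y$ meets at most $k$ rows.

Let $j$ be the least integer with $3^j>k$. Then $j\le L-1$ and $3^j\le3k$. Call a column *long* if it has a digit $1$ in position $j$ or higher. The paths in a long column have more than $k$ vertices, so none is contained in $Y$. Each long column meeting $Y$ therefore contains a cut edge. It follows that at most $k^2$ vertices of $Y$ lie in long columns.

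Now let $(x,y)\in Y$, where column $x$ is not long. Changing the digit $x_j$ to $1$ gives a long column $x'$ with $|x-x'|=3^j$, and each $x'$ arises from at most two values of $x$. So at most $2k^2$ of these vertices have $(x',y)\in Y$. For each of the others, a cut edge lies in row $y$ between $x$ and $x'$. One edge serves at most $2\cdot3^j\le6k$ vertices in this way. In total, $|Y|\le k^2+2k^2+6k^2$. ∎

The second lemma says that the slits let a cut collect discrepancy at every scale without becoming longer. Let $\mathcal T$ be the family of sets that cut no vertical edge and at most $s$ horizontal edges. This family is closed under complement. Let $Z=\max_{T\in\mathcal T}\xi(T)$.

**Lemma 3.2.** *For unbiased signs, $Z\ge Ls/7$ with probability at least $1-e^{-cL^2}$.*

*Proof.* We build a set $T$ recursively. In $\Gamma_0$ it is empty. In $\Gamma_{j+1}$, let $M$ be the middle third.

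* If $\xi(M)>0$, take the left third, all of $M$, and the sets built in the three right copies of $\Gamma_j$.
* Otherwise take only the sets built in the three left copies.

By induction, $T$ meets every row in an initial segment and cuts no vertical edge. Hence $T\in\mathcal T$.

Let $g_j$ be the expectation of $\xi(T)$ in $\Gamma_j$. The choice between the two cases is independent of the signs outside $M$, and $|M|=3^{2j+1}$. By (2),

$$g_{j+1}=3g_j+\tfrac12\,\mathbb E|\xi(M)|\ge3g_j+\tfrac12\,3^j.$$

Therefore $\mathbb EZ\ge g_L\ge Ls/6$. Changing one sign changes $Z$ by at most $2$. McDiarmid's inequality with $N=s^2$ and $t=Ls/42$ completes the proof. ∎

*Proof of Theorem 3.1.* Let $X$ be a nonempty proper set of vertices. If $\partial(X)\ge3^{L-1}$, then $n\le9\,\partial(X)^2$. Otherwise some full column contains no cut edge, and Lemma 3.1 applies to $X$ or to $\bar X$. In both cases

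$$\sigma(X)^2\le\min(|X|,|\bar X|)\le9\,\partial(X)^2.$$

This proves $h(\Gamma_L)\ge1/3$.

By Lemma 3.2 and Hoeffding's inequality, with probability $1-O(e^{-cL^2})$ we have $Z\ge Ls/7$ and $|\xi(V)|\le Ls/56$. A set $T\in\mathcal T$ attaining $Z$ then has $\partial(T)\le s$ and $b(T)\ge Z-|\xi(V)|\ge Ls/8$. By (3), $\alpha(A)\le16/L$. ∎

### 3.2 Graphs with a planted bottleneck

Let $L\ge9$ and $K\ge1$. We build the graph $G_{L,K}$ from $\Gamma_L$ and a path $C$ on $s^2$ new vertices. The edges of $C$, and the vertical edges in the central column of $\Gamma_L$, get weight $s^2$. We call these edges *heavy*. One further edge, of weight $Ks/L$, joins an end of $C$ to an end of the central column.

**Theorem 3.2.** *The set $C$ is a bisection of $G_{L,K}$ with $\beta(C)\le10K$. With probability at least $1-2e^{-K^2/64}-O(e^{-cL^2})$, the output $S$ of `Improve` on a uniform proposal satisfies*

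$$Q(S)\ge\frac{L}{3K}\,Q(C).$$

*Proof.* Here $n=2s^2$, $\sigma(C)=s/\sqrt2$, and $Q(C)=K/(Ls)$. The heavy path has $h\ge1$, and raising edge weights does not lower $h(\Gamma_L)$. So $h_C\ge1/3$, and

$$\beta(C)\le\frac{3\sqrt2\,K\ln n}{L}\le10K.$$

Let $W=\bar C$ be the vertex set of $\Gamma_L$. By Lemma 3.2 and Hoeffding's inequality, the following all hold with the stated probability:

$$Z\ge\frac{Ls}{7},\qquad|\xi(W)|\le\frac{Ls}{112},\qquad|\xi(V)|\le\frac{Ls}{112},\qquad|b(C)|<\frac{Ks}{8}.$$

Assume that they do, and let $\kappa=\max_X|b(X)|/\partial(X)$.

A set in $\mathcal T$ attaining $Z$ contains all or none of the central column. Let $T$ be this set or its complement in $W$, whichever avoids that column. Then $\partial(T)\le s$ in $G_{L,K}$, and

$$|b(T)|\ge Z-|\xi(W)|-|\xi(V)|\ge Ls/8.$$

Hence $\kappa\ge L/8>1$, and $|b(C)|<\kappa\,\partial(C)$.

The output $S$ attains $\kappa$. By (4), every set has $|b(X)|\le n/2=s^2$, so $S$ cuts no heavy edge. Complementing $S$ changes neither $Q(S)$ nor $|b(S)|/\partial(S)$, so we may assume that $S$ avoids the central column. Then $S=Y$ or $S=Y\cup C$, where $Y=S\cap W$. In the second case,

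$$|b(S)|\le|b(Y)|+|b(C)|<\kappa\,\partial(Y)+\kappa\,\partial(C)=\kappa\,\partial(S),$$

which is impossible. Thus $S=Y$, and its boundary is the same in $G_{L,K}$ as in $\Gamma_L$. Lemma 3.1 gives

$$Q(S)=\frac{\partial(Y)}{|Y|}\ge\frac1{3\sqrt{|Y|}}\ge\frac1{3s}=\frac L{3K}\,Q(C).\qquad∎$$

To compare this with Corollary 2.1, suppose we make $R$ independent runs, where $44\le R\le n$. If $|C|\ge\ln n$ and $\beta(C)$ is at most a small constant times $\sqrt{\ln R}$, the corollary shows that with probability at least $1-1/e$ some run is within a factor $2$ of $Q(C)$. In Theorem 3.2, take $K=8\sqrt{\ln(200R)}$. Then $\beta(C)=O(\sqrt{\log R})$, and with probability $0.99-o(1)$ every run is worse than $Q(C)$ by a factor $\Omega(\log n/\sqrt{\log R})$. In the worst case over graphs, the largest ratio $\partial(C)/\sigma(C)$ that $R$ random proposals can handle is therefore

$$\Theta\!\left(\frac{h_C\sqrt{\log R}}{\log n}\right).$$
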